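# Hybrid Monte-Carlo on Path Space with Nondifferentiable Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hilbert space Hybrid Monte-Carlo (HMC) algorithm of Beskos, Pinski, Sanz-Serna and Stuart rests on a Hamiltonian flow whose force is assumed to be Lipschitz. We ask how much smoothness is really needed when the reference measure is the scalar Brownian bridge and the potential is $\Phi(q)=\int_0^1G(q(\tau))\,d\tau$, with $G$ bounded. It turns out that $G$ need not be differentiable anywhere.

For $G$ Hölder continuous with exponent $s\in(1/2,1)$ we prove that: (i) the flow exists, preserves the extended target, is unique among solutions with bounded densities, and is Lipschitz in probability along Cameron–Martin directions; (ii) the splitting integrator with step $h$ converges to it in probability at rate $h^s$; and (iii) the mean rejection probability at stationarity is $O(h^s)$. For $s<1/2$ the Lipschitz estimate fails to hold uniformly over the Hölder unit ball. Nevertheless, for every bounded measurable $G$ the algorithm is well defined and reversible, and its mean acceptance probability tends to one as $h\to0$.

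## 1. Introduction

Let $\pi_0$ be the law of the standard Brownian bridge on $[0,1]$, with covariance operator $\mathcal C$, and consider the target

$$\frac{d\pi}{d\pi_0}(q)\propto\exp(-\Phi(q)),\qquad \Phi(q)=\int_0^1G(q(\tau))\,d\tau .\tag{1}$$

Conditioned diffusions with gradient drift lead to such measures and supply the main example in [4]. The algorithm introduced there draws an independent bridge $v$ and generates a proposal by integrating numerically

$$\dot q=v,\qquad \dot v=-q-\mathcal C\,G'(q).\tag{2}$$

Its analysis, like later work such as [5, 16], assumes a Lipschitz force. For (1) this requires $G'$ to be at least locally Lipschitz.

The states of the algorithm are Brownian paths, however, and $G'$ enters (2) only through integrals along them. *Can the roughness of the states compensate for roughness of $G$?* We show that it can, although (2) contains no noise other than its initial condition. The flow and the integrator remain well behaved for bounded $G$ of Hölder exponent above $1/2$, when $G'$ may be only a distribution. The algorithm itself, with acceptance tending to one, needs only that $G$ be bounded and measurable.

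The closest earlier results concern flows of rough vector fields. Ambrosio and Figalli [2] extended the DiPerna–Lions theory [11] to Wiener space. They require an integrable symmetric derivative of the vector field, which for (2) is the Hessian of $\Phi$. Itô's formula expresses this Hessian through $G'$, so that approach does not address the case where $G'$ is not a function. For Newton's equations in $\mathbb R^d$, Champagnat and Jabin [9] allow a bounded force in $H^{3/4}$, and show that their stability estimate needs half a derivative of the force. Here a little more than half a derivative of the *potential* $G$ suffices. In finite dimensions, jumps of the potential produce energy errors that persist as $h\to0$, and special integrators have been designed to remove them [1, 15]. On path space none is needed.

The exponent $1/2$ arises as follows. Integrating a function of frequency $\lambda$ along a Brownian path gains a factor $\lambda^{-1}$, the effect exploited in regularization by noise [8, 10]. Integrating in $t$ gains a further $\lambda^{-1/2}$, by an argument taken from velocity averaging [13]. The part of $G''$ at frequency $\lambda$ has size $\lambda^{2-s}$, so its total contribution is $\lambda^{1/2-s}$.

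The difficulty is to obtain these gains along the *nonlinear* dynamics, which depends on the whole initial path and is not adapted in $\tau$. We do so by comparing three copies of a solution that share their low Fourier modes. Decoupling a solution from its fine-scale randomness is an idea found in [7, 14], and the use of an invariant measure to restart a local estimate comes from [6].

Section 2 recalls the algorithm and Section 3 states the results. The proofs are in Section 4, except for the example behind the sharpness statement, which occupies Section 5. Section 6 lists what remains open.

## 2. HMC for Smooth Potentials

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(0,1)$. The operator $\mathcal C$ inverts $-d^2/d\tau^2$ with Dirichlet conditions. Its eigenfunctions are $\phi_j=\sqrt2\sin(j\pi\tau)$, with eigenvalues $(j\pi)^{-2}$. The Cameron–Martin space $V=H_0^1$ has norm $|a|_1=|a'|$, and the dual norm is $|\psi|_{-1}=|\mathcal C\psi|_1$. For $z=(q,v)$ put $|z|_1=|q|_1+|v|_1$ and $\mathcal Sz=(q,-v)$. Let $\Pi_0=\pi_0\otimes\pi_0$ and $\Pi=\pi\otimes\pi_0$.

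Suppose for now that $G$ and all its derivatives are bounded. By [4, Proposition 3.2 and Theorem 3.1], (2) has a global flow $\Xi^t$ that preserves $\Pi$. Set

$$F(q)=-\mathcal CG'(q),\qquad P(z)=-\langle G'(q),v\rangle .$$

The integrator is $\Psi_h=\Xi_1^{h/2}\circ\Xi_2^h\circ\Xi_1^{h/2}$, where

$$\Xi_1^t(q,v)=(q,\,v+tF(q)),\qquad \Xi_2^t(q,v)=(q\cos t+v\sin t,\ v\cos t-q\sin t).$$

The energy error of the step from $z$ to $z'=\Psi_hz$ is

$$\mathcal E(z)=\Phi(q')-\Phi(q)+\frac h2\big(P(z)+P(z')\big)+\frac{h^2}8\big(|F(q)|_1^2-|F(q')|_1^2\big).\tag{3}$$

Put $\Delta\mathsf H_n=\sum_{i<n}\mathcal E\circ\Psi_h^i$ and $I=\lfloor T/h\rfloor$. Given $q$, the algorithm draws $v\sim\pi_0$ and accepts the position of $\Psi_h^I(q,v)$ with probability $a(q,v)=1\wedge\exp(-\Delta\mathsf H_I)$.

## 3. The Algorithm for Rough Potentials

### 3.1. Assumptions on $G$

We use two levels of regularity.

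**Condition 3.1.** *$G:\mathbb R\to\mathbb R$ is bounded and Borel measurable.*

**Condition 3.2.** *For some $s\in(1/2,1)$, the norm $|G|_{C^s}=|G|_\infty+\sup_{x\ne y}|G(x)-G(y)|/|x-y|^s$ is finite.*

The nowhere differentiable function $\sum_n2^{-sn}\cos(2^nx)$ satisfies Condition 3.2. Under Condition 3.1 we define, for $\Pi_0$-almost every $z$,

$$\begin{gathered}Y(\tau)=2\int_0^{q(\tau)}G(x)\,dx-2\int_0^\tau G(q)\,dq,\\ F(q)(\tau)=\int_0^\tau Y\,d\sigma-\tau\int_0^1Y\,d\sigma,\qquad P(z)=\int_0^1F(q)'\,dv .\end{gathered}\tag{4}$$

For smooth $G$, Itô's formula gives $Y(\tau)=\int_0^\tau G'(q)\,d\sigma$, so (4) agrees with Section 2. For rough $G$, this use of Itô's formula follows [12].

Fix a smooth, even, compactly supported mollifier, and let $G^\varepsilon$ be the mollification of $G$ at scale $\varepsilon$. The associated objects are denoted by $F^\varepsilon$, $P^\varepsilon$, $\Pi^\varepsilon$ and $\Xi_\varepsilon^t$.

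### 3.2. Flow

Since $F$ is defined only almost everywhere, we restrict attention, as in [2, 11], to solutions with bounded densities. It is convenient to allow a residual. Below, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

**Definition 3.1.** *Let $\eta\in[0,1]$. A measurable process $z(t)=(q(t),v(t))\in C[0,1]^2$, $0\le t\le T$, on a standard probability space, is an $\eta$-solution with constants $M_0,M_1,\dots$ if:*

*(i) the law of $z(t)$ is at most $M_0\Pi_0$ for every $t$;*

*(ii) almost surely, for every $t$,*
$$q(t)=q(0)+\int_0^tv\,dr,\qquad v(t)=v(0)+\int_0^t\big(F(q)-q\big)\,dr+R(t),$$
*where $R(t)\in V$ and $\|\sup_t|R(t)|_1\|_p\le M_p\,\eta$ for $p=1,2,\dots$.*

*A $0$-solution is called a regular solution.*

We write $X=O_P(\eta)$ if for each $\theta>0$ there are $K$ and $\eta_0$ such that $\mathbb P(X>K\eta)\le\theta$ whenever $0<\eta\le\eta_0$. These constants depend on $G$ only through $s$ and an upper bound for $|G|_{C^s}$.

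**Theorem 3.1.** *Under Condition 3.2 there are measurable maps $\Xi^t$, $t\in\mathbb R$, with the following properties, in which $z\sim\Pi$ and $T>0$.*

*(i) Each $\Xi^t$ preserves $\Pi$. For all $t,r$ we have $\Xi^{t+r}=\Xi^t\circ\Xi^r$ and $\mathcal S\Xi^t\mathcal S=\Xi^{-t}$ almost everywhere. The process $\Xi^tz$ is a regular solution, and every regular solution $\tilde z$ satisfies $\tilde z(t)=\Xi^t\tilde z(0)$ almost surely.*

*(ii) For deterministic $\zeta\in V\times V$,*
$$\sup_{0\le t\le T}|\Xi^t(z+\zeta)-\Xi^tz|_1=O_P(|\zeta|_1).$$

*(iii) For every $b<s+\frac12$,*
$$\sup_{0\le t\le T}|\Xi_\varepsilon^tz-\Xi^tz|_1=O_P(\varepsilon^b).$$

Part (ii) replaces the Lipschitz property in [4, Proposition 3.2]. With constants controlled by $|G|_{C^s}$, it fails for every $s<1/2$.

**Theorem 3.2.** *There is $c>0$ with the following property. Given $s\in(0,1/2)$ and $T,K_0>0$, there are a smooth periodic $G$ with $|G|_{C^s}\le1$ and a time $t\le T$ such that, for $\zeta=(\phi_1,0)$,*
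$$\liminf_{\eta\downarrow0}\ \Pi\big(|\Xi^t(z+\eta\zeta)-\Xi^tz|_1>K_0\eta\big)\ge c .$$

### 3.3. Numerical Integrator

With the force (4), the integrator needs no modification.

**Theorem 3.3.** *Under Condition 3.2, for $z\sim\Pi$,*
$$\max_{0\le ih\le T}|\Psi_h^iz-\Xi^{ih}z|_1=O_P(h^s).$$

### 3.4. Accept/Reject Rule

The last result does not use the flow and holds in greater generality.

**Theorem 3.4.** *Assume Condition 3.1, and define $F$ and $P$ by (4).*

*(i) For all $h,T>0$, the algorithm of Section 2 is defined almost everywhere and is reversible under $\pi$.*

*(ii) For fixed $T$, $\int(1-a)\,d\Pi\to0$ as $h\to0$.*

*(iii) If $|G|_{C^s}<\infty$ for some $s\in(0,1)$, then $\int(1-a)\,d\Pi\le Kh^s$, where $K$ depends only on $s$, $T$ and a bound for $|G|_{C^s}$.*

Mollification does not increase $|G|_{C^s}$. Hence Theorems 3.3 and 3.4(iii) hold for $G^\varepsilon$ uniformly in $\varepsilon$: the step size need not resolve the finest scale of the potential.

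## 4. Proofs

Throughout, $K$ and $c$ denote positive constants that may change from line to line.

### 4.1. Preliminaries

For $a,\tilde a\in V$ we have $|a|_\infty\le\frac12|a|_1\le\frac12|a|_{\rm Lip}$, and hence

$$|a\tilde a|_1\le|a|_1|\tilde a|_1,\qquad |\psi a|_{-1}\le|\psi|_{-1}|a|_1,\qquad |\psi|_{-1}\le|\psi|_{L^1}.$$

Also $|\mathcal C\psi|_{\rm Lip}\le2\sup_\tau|\int_0^\tau\psi|$.

**Lemma 4.1.** *Let $(q,v)\sim\Pi_0$ and $p\ge2$.*

*(i) Under Condition 3.1, $\||F(q)|_{\rm Lip}\|_p\le K\sqrt p\,|G|_\infty$, and $\||F^\varepsilon(q)-F(q)|_{\rm Lip}\|_p\to0$ as $\varepsilon\to0$.*

*(ii) For bounded $g\in C^1$ and $m=1,2$,*
$$\Big\|\sup_\tau\Big|\int_0^\tau g'(q)v^m\,d\sigma\Big|\Big\|_p\le K_p|g|_\infty .$$

*Proof.* We have $dq=dW-q\,d\tau/(1-\tau)$, and the total variation of the drift has $L^p$ norm at most $K\sqrt p$. The Burkholder–Davis–Gundy inequality applied to (4) gives the bound in (i). The limit follows by dominated convergence, since $G^\varepsilon\to G$ almost everywhere and $q$ spends no time in a given null set.

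For (ii), put $g_{-1}(x)=\int_0^xg$, so that $|g_{-1}(x)|\le|g|_\infty|x|$, and estimate in the same way the terms of
$$\tfrac12\int_0^\tau g'(q)v^m\,d\sigma=g_{-1}(q(\tau))\,v(\tau)^m-\int_0^\tau g(q)v^m\,dq-\int_0^\tau g_{-1}(q)\,d(v^m).\qquad\square$$

Condition 3.2 is in force until the end of Subsection 4.3. Frequencies $\lambda,\mu$ range over $\{1,2,4,\dots\}$. Let $\mathcal B_\mu$ be the space of bounded functions with Fourier transform supported in $\{\mu/2\le|\xi|\le2\mu\}$, or in $\{|\xi|\le2\}$ if $\mu=1$. We use these standard facts (see [3, Chapter 2]).

- If $g\in\mathcal B_\mu$, then $|g^{(m)}|_\infty\le(2\mu)^m|g|_\infty$, by Bernstein's inequality.
- If $g\in\mathcal B_\mu$ and $\mu\ge2$, then $g$ has a primitive bounded by $K|g|_\infty/\mu$.
- If $g\in\mathcal B_\mu$ and $\sigma\le1$, the convolution of $g$ with the centred Gaussian of variance $\sigma^2$ is bounded by $Ke^{-c\sigma^2\mu^2}|g|_\infty$.
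- $G=\sum_\mu G_\mu$, with $G_\mu\in\mathcal B_\mu$ and $|G_\mu|_\infty\le K\mu^{-s}$.

We write $X\prec x$ if $\|X\|_p\le K_{p,\beta}\lambda^\beta x$ for all $p<\infty$ and $\beta>0$. The constants are uniform in $\lambda$, $\eta$ and the functions and intervals involved. Such bounds may be multiplied, and they survive a maximum over polynomially many (in $\lambda$) variables.

**Lemma 4.2.** *Along an $\eta$-solution, the series $F(q(t))=-\sum_\mu\mathcal CG_\mu'(q(t))$ converges in $|\cdot|_{\rm Lip}$ uniformly in $t$, and $\sup_t|F(q(t))|_{\rm Lip}$ is bounded in every $L^p$.*

*Proof.* By Lemma 4.1(i), $\int_0^T|F(q)|_{\rm Lip}\,dt$ has all moments. By Gronwall's lemma, so does $\sup_t|v(t)|_\infty$.

At each fixed time, $|\mathcal CG_\mu'(q(t))|_{\rm Lip}$ has $L^p$ norm at most $K_p\mu^{-s}$. Its Lipschitz constant in $t$ is at most $K\mu^2\sup_t|v(t)|_\infty$. A time grid of spacing $\mu^{-3}$ therefore bounds the $L^p$ norm of its supremum by $K_p\mu^{-s/2}$, which is summable. $\square$

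For a time interval $J=[t_0,t_1]$, define

$$[\psi]_J=\sup_{t\in J}\Big|\int_{t_0}^t\psi\,dr\Big|_{-1},\qquad |d|_J=\sup_J|d|_1+\int_J|\dot d|_1\,dr .$$

The norm $|\cdot|_J$ is submultiplicative, and integration by parts in time gives $[\psi d]_J\le[\psi]_J|d|_J$. For $g\in\mathcal B_\mu$ put

$$\Lambda_J(g,q)=\sum_{m\ge0}\frac{[g^{(m)}(q)]_J}{m!\,(2\mu)^m}.$$

If $|d|_J\le1/(2\mu)$, the Taylor series of $g$ yields

$$[g(q+d)]_J\le\Lambda_J(g,q),\qquad [g(q+d)-g(q)]_J\le2\mu|d|_J\,\Lambda_J(g,q).\tag{5}$$

An $L^p$ bound for $[g(q)]_J$ that is uniform over the unit ball of $\mathcal B_\mu$ implies the same bound, up to a factor $e$, for $\Lambda_J(g,q)$.

Finally, if $|J|\le1$, $d(t_0)=0$ and $\dot d(t)=Z(t)-\int_{t_0}^td$, then $\sup_J|\dot d|_1\le2\sup_J|Z|_1$. Hence

$$|d|_J\le4|J|\sup_J|Z|_1 .\tag{6}$$

### 4.2. Averaging over the High Modes

**Lemma 4.3.** *Let $B$ be a planar Brownian bridge. Let $m_L(r)$ be the supremum of ${\rm Leb}\{\tau:|B(\tau)+\Gamma(\tau)|\le r\}$ over all curves $\Gamma$ with Lipschitz constant at most $L$. For each $b\in(0,2)$ there are an integer $n$ and a random variable $\Theta$ with all moments such that*
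$$m_L(r)\le(\Theta L)^nr^b\qquad\text{for all }L\ge1,\ r>0 .$$

*Proof.* Fix a small $\beta>0$. There is $\Theta\ge1$ with all moments such that, for all $\tau,\sigma,x,r$,
$$|B(\tau)-B(\sigma)|\le\Theta|\tau-\sigma|^{1/2-\beta},\qquad {\rm Leb}\{|B-x|\le r\}\le\Theta r^{2-\beta}.$$
For the second bound, Kac's formula shows that the time spent by planar Brownian motion in a disc of radius $r\le1$, up to time one, has $p$-th moment at most $p!\,(Kr^2\log(2/r))^p$. Each half of the bridge, read from its endpoint, has bounded density with respect to Brownian motion. Now sum high moments over dyadic $r$ and centres in $r\mathbb Z^2$, using the Gaussian tail of $\sup|B|$ for distant centres.

For $r\le1$, cut $[0,1]$ into equal intervals of length between $r/2$ and $r$. If $|B+\Gamma|\le r$ somewhere in an interval, then $|B+\Gamma|\le3\Theta Lr^{1/2-\beta}$ throughout it. There are thus at most $2m_L(3\Theta Lr^{1/2-\beta})/r$ such intervals. In each of them, $|B+\Gamma|\le r$ confines $B$ to a fixed disc of radius $2Lr$. Therefore
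$$m_L(r)\le8\Theta L^2r^{1-\beta}\,m_L(3\Theta Lr^{1/2-\beta}).$$

Start from $m_L\le1$. Each use of this inequality replaces an exponent $b$ by $1-\beta+b(1/2-\beta)$. The iterates converge to $(1-\beta)/(1/2+\beta)$, which is as close to $2$ as we wish. $\square$

In the next two lemmas, $J=[t_0,t_1]$ has length at most one, $B=(B_1,B_2)$ has law at most $M_0\Pi_0$, and
$$w(t)=B_1\cos(t-t_0)+B_2\sin(t-t_0).$$
The random function $u:J\to V$ is such that $U=\sup_J(|\dot u|_{\rm Lip}+|\ddot u|_{\rm Lip})$ is bounded in every $L^p$. We take $g\in\mathcal B_\mu$ with $|g|_\infty\le1$ and $\mu\le\lambda$.

**Lemma 4.4.** *For $t\in J$ and $\chi\in\{\cos,\sin\}$, and with no assumption on the dependence between $u$ and $B$,*
$$\Big|\int_{t_0}^t\chi(r-t_0)\,g'(w+u)\,dr\Big|\prec\mu^{1/2}.$$

*Proof.* Put $x=w+u$, $y=\dot x$, $\rho=\mu^{-1/2}$ and $\ell(y)=\rho^2/(y^2+\rho^2)$. Then
$$g'(x)=\ell(y)g'(x)+\frac{y}{y^2+\rho^2}\,\frac{d}{dr}g(x).$$
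Integrating the last term by parts, we bound the time integral, for each $\tau$, by
$$2\mu^{1/2}+\mu\,(2+\sup|\dot y|)\int_J\ell(y)\,dr .$$
Since $\sup|\dot y|\le|B_1|_\infty+|B_2|_\infty+U$, it suffices to show that $|\int_J\ell(y)\,dr|^2\prec\rho^2$.

Let $n(r)=(-\sin(r-t_0),\cos(r-t_0))$. Given $r\ne r'$ in $J$, define a planar curve $\Gamma$ by $n(r)\cdot\Gamma=\dot u(r)$ and $n(r')\cdot\Gamma=\dot u(r')$. In the orthonormal frame of $n(r)$, its components are
$$\dot u(r)\qquad\text{and}\qquad\pm\frac{\dot u(r')-\cos(r'-r)\,\dot u(r)}{\sin(r'-r)},$$
so its Lipschitz constant is at most $KU$. Moreover $y(r)=n(r)\cdot(B+\Gamma)$ and $y(r')=n(r')\cdot(B+\Gamma)$.

By Lemma 4.3, $B+\Gamma$ spends time at most $\Theta_1\rho^2$ in any square of side $\rho$. Here $1\le\Theta_1\prec1$, and $\Theta_1$ does not depend on the square or on $r,r'$. As $|(\log\ell)'|\le1/\rho$, the function $\ell(n(r)\cdot\xi)\,\ell(n(r')\cdot\xi)$ varies by a bounded factor over each square. Hence
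$$\int_0^1\ell(y(r))\,\ell(y(r'))\,d\tau\le K\Theta_1\int_{\mathbb R^2}\ell(n(r)\cdot\xi)\,\ell(n(r')\cdot\xi)\,d\xi\le\frac{K\Theta_1\rho^2}{|r-r'|}.$$
The left side is also at most one. Integration over $r,r'\in J$ gives $K\Theta_1\rho^2\log(2/\rho)$. $\square$

Fix an integer $N\le\lambda^2$. We call the first $N$ coefficients of $B_1,B_2$ in the basis $\{\phi_j\}$ the *low modes*, and the others the *high modes*. Let $\bar g$ be the result of averaging $g(w+u)$ over high modes drawn from $\Pi_0$, with $u$ and the low modes held fixed.

**Lemma 4.5.** *Suppose that, given $u$ and the low modes, the law of the high modes is at most $M_0^2$ times their law under $\Pi_0$. Then*
$$[g(w+u)-\bar g]_J\prec\mu^{1/2}/N,\qquad [\bar g]_J\le K\big(N^{-1}+e^{-c\mu^2/N}\big).$$

*Proof.* At the cost of a constant, we may take the conditional law to be exactly the Gaussian one. The law of $B$ remains at most $M_0\Pi_0$.

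We use Pisier's inequality [17]. If $X$ is a centred Gaussian vector in a Hilbert space whose covariance has norm at most $\sigma^2$, and $f$ is $C^1$ and Lipschitz, then
$$\|f(X)-\mathbb Ef(X)\|_p\le K_p\,\sigma\,\||\nabla f(X)|\|_p .$$
Apply it conditionally, with $X$ the high modes in $L^2\times L^2$, $\sigma=1/N$, and $f=\int_{t_0}^t\langle g(w+u),\phi_j\rangle\,dr$. The components of $\nabla f$ are projections of $\phi_j\int_{t_0}^t\chi(r-t_0)g'(w+u)\,dr$. Since $|\phi_j|_\infty\le\sqrt2$, Lemma 4.4 gives
$$\Big|\int_{t_0}^t\langle g(w+u)-\bar g,\phi_j\rangle\,dr\Big|\prec\mu^{1/2}/N,$$
uniformly in $j$ and $t$. Sum over $j$ using $|\psi|_{-1}^2=\sum_j(j\pi)^{-2}\langle\psi,\phi_j\rangle^2$ and Minkowski's inequality. A time grid of spacing $\lambda^{-2}$ then gives the first bound.

The high-mode part of $w(t,\tau)$ has variance $\sum_{j>N}(j\pi)^{-2}\phi_j(\tau)^2$. If $\min(\tau,1-\tau)\ge1/N$, then
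$$\sum_{N<j\le2N}\phi_j(\tau)^2\ge N-\frac1{\sin\pi\tau}\ge\frac N2,$$
so this variance is at least $c/N$ and $|\bar g|\le Ke^{-c\mu^2/N}$. The remaining values of $\tau$ have measure at most $2/N$. $\square$

### 4.3. Stability and Construction of the Flow

Note first that if $z$ has law at most $K\Pi_0$, then $\Xi_\varepsilon^tz$ is an $\varepsilon^s$-solution, with constants independent of $\varepsilon$. Indeed $\Xi^t_\varepsilon$ preserves $\Pi^\varepsilon$, whose density is bounded above and below. The residual is $\int_0^t(F^\varepsilon-F)(q)\,dr$, and Lemma 4.1(i) applies to it with $|G^\varepsilon-G|_\infty\le K\varepsilon^s$.

The following estimate is the core of the paper. Put $\kappa=(s-\frac12)/2$.

**Proposition 4.1.** *For every $\eta$-solution and every $g\in\mathcal B_\lambda$ with $|g|_\infty\le1$,*
$$[g(q)]_{[0,T]}\prec\lambda^{-3/2}(1+\eta\lambda).$$

*Proof.* We may assume $\eta>0$, since a regular solution is an $\eta$-solution for all $\eta$. We may also assume that the law of $z(t)$ is at least $M_0^{-1}\Pi_0$. To arrange this, replace the process, with probability $1/2$, by a stationary trajectory of $\Xi_\varepsilon^t$ with $\varepsilon^s=\eta$, and enlarge the constants.

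Consider the assertion that, for all $\lambda$ and $g$ as in the statement,
$$[g(q)]_{[0,T]}\prec\lambda^{-3/2}(\lambda^\gamma+\eta\lambda).\tag{7}$$
It holds for $\gamma=1/2$, by Lemma 4.1(i) applied to a primitive of $g$. We show that if it holds for some $\gamma\le1/2$, then it holds for $\gamma'=\max(\gamma-\kappa,0)$. Finitely many steps then complete the proof.

Fix $\alpha\in(0,\kappa)$ and set
$$Q=\lambda^{\gamma'}+\eta\lambda,\qquad N=\lceil\lambda^{2-\alpha}\rceil .$$
Let $J=[t_0,t_0+\delta]\subset[0,T]$ with $\delta\le\lambda^{-\alpha}/Q$.

*Three copies.* Take copies $z^1,z^2,z^3$ of the process which have the same $N$ low modes at time $t_0$ and are conditionally independent given these modes. On $J$ write
$$q^i=w^i+u^i+\varrho^i .$$
Here $w^i$ is the position of $\Xi_2^{t-t_0}z^i(t_0)$, and $u^i$ solves $\ddot u^i+u^i=F(q^i)$ with zero data at $t_0$. Then $\dot\varrho^i=R^i(t)-R^i(t_0)-\int_{t_0}^t\varrho^i$, so (6) gives $|\varrho^i|_J\le8\delta\sup_t|R^i|_1$.

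By Lemma 4.2 and the two-sided density bound, Lemma 4.5 applies to $(w^i,u^k)$ whenever $i\ne k$. Let $A^k$ be the high-mode average of $G_\le'(w^i+u^k)$, where $G_\le=\sum_{\mu\le\lambda}G_\mu$. The point is that $A^k$ *does not depend on $i$*.

*The copies stay close.* Let
$$D(t)=\max_{i,j}|u^i-u^j|_{[t_0,t]}+\max_i|\varrho^i|_{[t_0,t]} .$$
This function is continuous and vanishes at $t_0$. Given $i\ne j$, let $k$ be the third index and write
$$G'(q^i)=\sum_{\mu>\lambda}G_\mu'(q^i)+\big\{G_\le'(q^i)-G_\le'(w^i+u^k)\big\}+\big\{G_\le'(w^i+u^k)-A^k\big\}+A^k,$$
where the identity is understood after applying $\mathcal C$. When we subtract the same identity for $j$, the term $A^k$ cancels.

Now $w^i+u^k=q^i+(u^k-u^i-\varrho^i)$. As long as $D(t)\le1/(2\lambda)$, the inequalities (5) and (6) therefore give
$$D(t)\le8\delta\,\big(S+L\,D(t)\big),\tag{8}$$
where
$$S=\max_{i\ne k}\Big\{\sum_{\mu>\lambda}[G_\mu'(q^i)]_J+[G_\le'(w^i+u^k)-A^k]_J\Big\}+\max_i\sup_t|R^i|_1,$$
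$$L=\max_i\sum_{\mu\le\lambda}2\mu\,\Lambda_J(G_\mu',q^i).$$

Each copy satisfies (7), and $|G_\mu'|_\infty\le K\mu^{1-s}$. Using Lemma 4.5 for the second term of $S$, we obtain
$$S\prec\lambda^{-1-2\kappa}(\lambda^\gamma+\eta\lambda)+\frac{\lambda^{3/2-s}}{N}+\eta\prec\frac Q\lambda,\qquad L\prec\sum_{\mu\le\lambda}\mu^{-2\kappa}(\mu^\gamma+\eta\mu)\prec Q .$$
The series over $\mu>\lambda$ converges because $\gamma\le1/2$ and $\kappa>0$.

It follows that $\delta S\prec\lambda^{-1-\alpha}$ and $\delta L\prec\lambda^{-\alpha}$. So, outside an event whose probability is smaller than any power of $1/\lambda$, we have $8\delta L\le1/2$ and $16\delta S<1/(2\lambda)$. Then (8) and continuity imply $D\le1/(2\lambda)$ on all of $J$.

*Conclusion.* Outside the exceptional event, $q^1=w^1+u^2+d$ with $|d|_J\le1/(2\lambda)$. By (5), $[g(q^1)]_J\le\Lambda_J(g,w^1+u^2)$. Lemma 4.5 with $\mu=\lambda$ gives
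$$\Lambda_J(g,w^1+u^2)\prec\lambda^{1/2}/N\le\lambda^{-3/2+\alpha}.$$
On the exceptional event we use $[g(q^1)]_J\le1$.

At most $(T+1)\lambda^\alpha Q$ such intervals cover $[0,T]$. Hence $[g(q)]_{[0,T]}\prec\lambda^{-3/2+2\alpha}Q$. Since $\alpha$ is arbitrary, this is (7) for $\gamma'$. $\square$

**Proposition 4.2.** *If $z$ and $\tilde z$ are $\eta$-solutions on the same probability space and $|\tilde z(0)-z(0)|_1\le\eta$, then*
$$\sup_{0\le t\le T}|\tilde z(t)-z(t)|_1=O_P(\eta).$$

*Proof.* Choose $\lambda$ with $\eta^{-1/(1+\kappa)}\le\lambda<2\eta^{-1/(1+\kappa)}$, and let $J=[0,T]$. Put
$$S=\eta+\sup_t|R|_1+\sup_t|\tilde R|_1+\sum_{\mu>\lambda}\big([G_\mu'(q)]_J+[G_\mu'(\tilde q)]_J\big),\qquad L=\sum_{\mu\le\lambda}2\mu\,\Lambda_J(G_\mu',q).$$
Proposition 4.1, with $\beta=\kappa$ in the definition of $\prec$, gives
$$\|S\|_1\le K\eta+K\sum_{\mu>\lambda}\mu^{-1-\kappa}(1+\eta\mu)\le K\eta,\qquad\|L\|_1\le K\sum_{\mu\le\lambda}\mu^{-\kappa}(1+\eta\mu)\le K .$$

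The difference $d=\tilde q-q$ takes values in $V$. Let $y(t)=|d(0)|_1+2\int_0^t|\dot d|_1$, which dominates $|d|_{[0,t]}$. As long as $y(t)\le1/(2\lambda)$, the equations and (5) give
$$|\dot d(t)|_1\le S+(L+T)\,y(t).$$
Gronwall's lemma then yields $y(t)\le(1+2T)\,S\,e^{2T(L+T)}$, and the right side is $O_P(\eta)$. Since $\eta\lambda\to0$, it is below $1/(2\lambda)$ with probability tending to one. On that event both inequalities hold up to time $T$. $\square$

*Proof of Theorem 3.1.* (i) By Proposition 4.2, the trajectories $\Xi_\varepsilon^tz$ are Cauchy in probability in $|\cdot|_1$, uniformly for $t\in[0,T]$. Applying $\mathcal S$ gives the same for negative times. Call the limit $\Xi^tz$. It inherits the reversal identity, and it has law $\Pi$ because $\Pi^\varepsilon\to\Pi$ in total variation.

To pass to the limit in the equation, fix $\varepsilon_0$. The map $F^{\varepsilon_0}$ is continuous. By Lemma 4.1(i), $F-F^{\varepsilon_0}$ and $F^\varepsilon-F^{\varepsilon_0}$, for $\varepsilon\le\varepsilon_0$, are $O(\varepsilon_0^s)$ in $L^p$ along all the trajectories concerned. Letting $\varepsilon\to0$ and then $\varepsilon_0\to0$ shows that $\Xi^tz$ is a regular solution.

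If $\tilde z$ is any regular solution, Proposition 4.2 shows that $\Xi_\varepsilon^t\tilde z(0)\to\tilde z(t)$. This proves uniqueness. Applying uniqueness to $t\mapsto\Xi^{t+r}z$ gives the group law.

(ii) Condition on the event that the Cameron–Martin density of the shift by $\zeta$ lies in $[1/2,2]$. Its probability tends to one as $|\zeta|_1\to0$. Both trajectories are then regular solutions with uniform constants, and Proposition 4.2 applies.

(iii) The mollifier is even, so the block of $G^\varepsilon-G$ at frequency $\mu$ is bounded by $K\mu^{-s}\min(1,\varepsilon^2\mu^2)$. Suppose that $\Xi_\varepsilon^tz$ is an $\varepsilon^b$-solution. By Proposition 4.1, for small $\beta>0$ its residual satisfies
$$\Big\|\sup_t|R|_1\Big\|_p\le K\sum_\mu\min(1,\varepsilon^2\mu^2)\,\mu^{-1/2-s+\beta}(1+\varepsilon^b\mu)\le K\varepsilon^{-\beta}\big(\varepsilon^{s+1/2}+\varepsilon^{b+2\kappa}\big).$$
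Starting from $b=s$, finitely many repetitions reach any $b<s+1/2$. Now apply Proposition 4.2. $\square$

### 4.4. The Integrator and the Acceptance Probability

*Proof of Theorem 3.4.* (i) The rotation $\Xi_2^t$ preserves $\Pi_0$. Since $F(q)\in V$, the Cameron–Martin theorem, applied for fixed $q$, gives
$$\Pi_0(\Xi_1^tA)=\int_Ae^{-E_t}\,d\Pi_0,\qquad E_t=tP+\tfrac{t^2}2|F|_1^2 .$$
Also $P\circ\Xi_1^t=P+t|F|_1^2$. Hence all iterates of $\Psi_h$ are defined almost everywhere, and composing the substeps gives
$$\Pi(\Psi_h^nA)=\int_Ae^{-\Delta\mathsf H_n}\,d\Pi .\tag{9}$$
Thus $\mathcal S\Psi_h^I$ is an involution with Jacobian $e^{-\Delta\mathsf H_I}$ relative to $\Pi$. It therefore preserves the measure $a\,d\Pi$, which implies detailed balance for the positions (cf. [18]).

(ii), (iii) For $p\ge2$ define
$$\omega_p(h)=h+\inf_{\varepsilon>0}\Big\{\||F-F^\varepsilon|_1\|_{L^p(\pi_0)}+h\,|(G^\varepsilon)'|_\infty\Big\}.$$
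By Lemma 4.1(i), $\omega_p(h)\to0$. In the Hölder case, the choice $\varepsilon=h$ gives $\omega_p(h)\le K_ph^s$ for $h\le1$.

Let $z(t)=\Xi_2^tz$ with $z\sim\Pi_0$. We claim that, for $0\le t\le h$,
$$\||F(q(t))-F(q(0))|_1\|_p+\|P(z(t))-P(z(0))\|_p\le K_p\,\omega_p(h).\tag{10}$$
Given $q$, the variable $P-P^\varepsilon$ is centred Gaussian with variance $|F-F^\varepsilon|_1^2$. So replacing $G$ by $G^\varepsilon$ costs at most $K_p\||F-F^\varepsilon|_1\|_p$. Moreover
$$\frac d{dt}F^\varepsilon=-\mathcal C\big((G^\varepsilon)''(q)\,v\big),\qquad\frac d{dt}P^\varepsilon=-\langle(G^\varepsilon)''(q),v^2\rangle+\langle(G^\varepsilon)'(q),q\rangle .$$
By Lemma 4.1(ii), both have $L^p$ norm at most $K_p|(G^\varepsilon)'|_\infty$. This proves (10).

Along the rotation, $\Phi(q(h))-\Phi(q(0))=-\int_0^hP(z(t))\,dt$. This is clear for $G^\varepsilon$ and passes to the limit. Consequently $\mathcal E=\tilde{\mathcal E}\circ\Xi_1^{h/2}$, where
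$$\tilde{\mathcal E}=\int_0^h\Big(\frac{P(z(0))+P(z(h))}2-P(z(t))\Big)dt+\frac{h^2}8\big(|F(q(h))|_1^2-|F(q(0))|_1^2\big).$$
By (10), $\|\tilde{\mathcal E}\|_2\le Kh\,\omega_2(h)$.

The image of $\Pi_0$ under $\Xi_1^{h/2}$ has a density with second moment $\mathbb E\exp(h^2|F|_1^2/4)$. By Lemma 4.1(i), this is at most $2$ for small $h$. The Cauchy–Schwarz inequality now gives $\int|\mathcal E|\,d\Pi\le Kh\,\omega_2(h)$.

Let $A_i=\{\max_{j\le i}|\Delta\mathsf H_j|\le1\}$ and
$$\Sigma=\sum_{i=0}^I\mathbf 1_{A_i}\,|\mathcal E\circ\Psi_h^i| .$$
By (9), the image of $\Pi|_{A_i}$ under $\Psi_h^i$ is at most $e\,\Pi$. Hence $\int\Sigma\,d\Pi\le K\omega_2(h)$. If $\Sigma\le1$, induction on $i$ shows that $A_{I+1}$ occurs and that $|\Delta\mathsf H_I|\le\Sigma$. Thus $1-a\le\Sigma$ in all cases, which proves both assertions. $\square$

*Proof of Theorem 3.3.* Write $z_i=(q_i,v_i)=\Psi_h^iz$, and let
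$$A=A_{I+1}\cap\big\{|E_{h/2}(z_i)|\le1\text{ for all }i\le I\big\}.$$
The preceding proof and the bound $\|E_{h/2}\|_2\le Kh$ give $\Pi(A^c)\le Kh^s$. We condition on $A$. The laws of $z_i$ and $\Xi_1^{h/2}z_i$ are then at most $K\Pi_0$.

Interpolate by setting $z(ih)=z_i$ and $z(ih+t)=\Xi_2^t\Xi_1^{h/2}z_i$ for $0<t<h$. This process has bounded densities at all times. It satisfies the equations of Definition 3.1 with
$$\sup_t|R(t)|_1\le\sum_{i=0}^I\int_{ih}^{(i+1)h}|F(q(r))-F(q_i)|_1\,dr+2h\max_{i\le I}|F(q_i)|_1 .$$
By (10), the sum is $O(h^s)$ in every $L^p$. So is the last term, by Lemma 4.1(i) and $s<1$. The interpolant is therefore an $h^s$-solution. The process $\Xi^tz$, conditioned on $A$, is a regular solution, and Proposition 4.2 completes the proof. $\square$

## 5. An Oscillatory Example

We prove Theorem 3.2 with a potential of a single frequency, in the spirit of the one-dimensional example in [9]. Let
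$$G(x)=A\lambda^{-1/2}\cos(\lambda x+\theta),\qquad\delta=1/A,\qquad J=[0,\delta],$$
where $\lambda\ge A\ge2$. For fixed $A$ and large $\lambda$ we have $|G|_{C^s}\le1$ and $\Pi\ge\Pi_0/2$. We may therefore take $z\sim\Pi_0$. The constants below do not depend on $A$ or $\lambda$.

Let $w(t)=n(t)\cdot z$, where now $n(t)=(\cos t,\sin t)$, and put
$$X=\lambda^{3/2}[e^{i\lambda w}]_J,\qquad Z=\lambda^{3/2}\int_J\langle e^{i\lambda w},\phi_1^2\rangle\,dt .$$

**Lemma 5.1.** *We have $\|X\|_4\le K\delta^{1/2}$ and $\|Z\|_2\ge c\,\delta^{1/2}$.*

*Proof.* Let $J'\subset J$ be an interval and $|\psi|_\infty\le1$. We claim that
$$\mathbb E\Big|\int_{J'}\langle e^{i\lambda w},\psi\rangle\,dt\Big|^4\le K\lambda^{-6}|J'|^2 .$$
By symmetry and bounded densities, we may suppose that $\psi$ is supported in $[0,1/2]$ and that $z$ is a planar Brownian motion. Expand the fourth power, order the four values of $\tau$, and integrate over their gaps. This bounds the left side by a finite sum of terms
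$$K\int_{(J')^4}\prod_{k=1}^4\min\big(1,|\lambda\xi_k|^{-2}\big)\,dt_1\cdots dt_4,\qquad\xi_k=\sum_{j\ge k}\pm\,n(t_j),$$
where two of the four signs are positive and two negative. Here $|\xi_4|=1$ and $|\xi_2|\ge1-\delta\ge1/2$, which gives a factor $K\lambda^{-4}$. Integrating the first factor in $t_1$, and then the third in $t_3$, gives $K/\lambda$ each time. The claim follows.

Summing over $\psi=\phi_j/\sqrt2$ as in Lemma 4.5, we get $\||\int_{J'}e^{i\lambda w}dt|_{-1}\|_4\le K\lambda^{-3/2}|J'|^{1/2}$. Kolmogorov's chaining argument then bounds $X$.

In $\mathbb E|Z|^2$ the integrand is nonnegative, and
$${\rm Var}\big(w(t,\tau)-w(t',\tau')\big)\le|t-t'|^2+2|\tau-\tau'| .$$
The region $|t-t'|\le\lambda^{-1}$, $|\tau-\tau'|\le\lambda^{-2}$ already contributes $c\delta$. $\square$

*Proof of Theorem 3.2.* Choose $\theta\in\{0,\pi/2\}$ so that ${\rm Re}(e^{i\theta}Z)$ carries at least half of $\mathbb E|Z|^2$. Since $|Z|\le KX$, Lemma 5.1 and the Paley–Zygmund and Markov inequalities provide an event of probability at least $c$ on which
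$$X\le KA^{-1/2},\qquad|{\rm Re}(e^{i\theta}Z)|\ge cA^{-1/2}.$$
We work on this event, with $A$ large.

Write the solution of (2) as $q=w+u$. As long as $|u|_{[0,t]}\le1/\lambda$, expanding $e^{i\lambda u}$ gives $[G'(q)]_{[0,t]}\le3AX/\lambda$. By (6) and continuity, $\lambda|u|_J\le12X\le KA^{-1/2}$. The same expansion now yields
$$[G''(q)]_J\le KA^{1/2},\qquad[G''(q)-G''(w)]_J\le K .$$

The derivative $y$ of $q$ with respect to the initial condition, in the direction $\zeta$, solves
$$\ddot y+y=-\mathcal C(G''(q)y),\qquad y(0)=\phi_1,\qquad\dot y(0)=0 .$$
By (6), $|y-\phi_1|_J\le K\delta\,(1+A^{1/2}|y|_J)$, and hence $|y-\phi_1|_J\le KA^{-1/2}$. It follows that
$$\Big|\dot y(\delta)+\mathcal C\int_JG''(w)\,\phi_1\,dt\Big|_1\le K .$$
The inner product in $V$ of the second term with $\phi_1$ equals $-A\,{\rm Re}(e^{i\theta}Z)$. Therefore $|\dot y(\delta)|_1\ge cA^{1/2}-K$.

Choose $A$ so that this exceeds $K_0$ and $\delta\le T$, and then choose $\lambda$ large. As $G$ is smooth, the difference quotients of $\Xi^\delta$ converge in $V\times V$ to $(y(\delta),\dot y(\delta))$. Fatou's lemma finishes the proof. $\square$

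## 6. Conclusions

For scalar bridges and bounded $G$, the three ingredients of the algorithm in [4] survive far below the Lipschitz assumption on the force.

- The flow is well posed, among solutions with bounded densities, for Hölder exponents above $1/2$. This threshold is sharp for the uniform Lipschitz estimate.
- In the same range, the unmodified integrator converges at rate $h^s$.
- For every measurable $G$, the accept/reject rule is valid and the mean acceptance probability tends to one.

Several questions remain. Theorem 3.2 proves instability, not non-uniqueness, and we do not know whether the flow is unique for $s\le1/2$. The acceptance probability tends to one there in any case, so it would be interesting to know whether the integrator can converge to a random dynamics. We do not claim that the rate $h^s$ is optimal. Nor have we treated unbounded $G$, vector-valued paths, or the joint limit in which a spatial mesh and the mollification scale tend to zero together.

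## References

[1] H.M. Afshar, J. Domke, Reflection, refraction, and Hamiltonian Monte Carlo, Adv. Neural Inf. Process. Syst. 28 (2015).

[2] L. Ambrosio, A. Figalli, On flows associated to Sobolev vector fields in Wiener spaces: an approach à la DiPerna–Lions, J. Funct. Anal. 256 (2009) 179–214.

[3] H. Bahouri, J.-Y. Chemin, R. Danchin, Fourier Analysis and Nonlinear Partial Differential Equations, Springer, 2011.

[4] A. Beskos, F.J. Pinski, J.M. Sanz-Serna, A.M. Stuart, Hybrid Monte Carlo on Hilbert spaces, Stochastic Process. Appl. 121 (2011) 2201–2230.

[5] N. Bou-Rabee, A. Eberle, Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions, Stoch. Partial Differ. Equ. Anal. Comput. 9 (2021) 207–242.

[6] J. Bourgain, Periodic nonlinear Schrödinger equation and invariant measures, Commun. Math. Phys. 166 (1994) 1–26.

[7] B. Bringmann, Almost sure local well-posedness for a derivative nonlinear wave equation, Int. Math. Res. Not. (2021).

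[8] R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016) 2323–2366.

[9] N. Champagnat, P.-E. Jabin, Well posedness in any dimension for Hamiltonian flows with non BV force terms, Comm. Partial Differential Equations 35 (2010) 786–816.

[10] A.M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007).

[11] R.J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989) 511–547.

[12] H. Föllmer, P. Protter, A.N. Shiryaev, Quadratic covariation and an extension of Itô's formula, Bernoulli 1 (1995) 149–169.

[13] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988) 110–125.

[14] K. Lê, A stochastic sewing lemma and applications, Electron. J. Probab. 25 (2020).

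[15] A. Nishimura, D.B. Dunson, J. Lu, Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods, Biometrika 107 (2020) 365–380.

[16] J. Pidstrigach, Convergence of preconditioned Hamiltonian Monte Carlo on Hilbert spaces, arXiv:2011.08578.

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167–241.

[18] L. Tierney, A note on Metropolis–Hastings kernels for general state spaces, Ann. Appl. Probab. 8 (1998) 1–9.
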